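\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}

\begin{document}

\title{Influence of memory and foresight on local stability of Cournot duopolies with a gradient player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Jiang compared three rivals of a gradient-adjusting Cournot firm under unit-elastic demand and quadratic costs. The rational rival gives the smallest local stability region, and the naive rival gives the largest. We compare all smooth forecasting rules with finitely many lags and fading memory, for general demand and costs. Let $-q$ be the product of the best-response slopes at an interior equilibrium, where $q>-1$. Among rules that average current and past outputs, perfect foresight gives the smallest region if and only if $0\le q\le1$, and naive expectations give the largest if and only if $0\le q\le1/3$. For unit-elastic demand and costs $c_ix_i^\alpha$ with $\alpha\ge1$, these conclusions hold for all $c_1,c_2$ exactly when $\alpha\ge\sqrt2$ and $\alpha\ge2$, respectively. Our main result allows weights of either sign. For $q\ne0$, we find in closed form the supremum of the speed at which stability is first lost, over all rules with $N$ periods of memory and a given degree of foresight, provided that $q<1/3$ or $N\ge3q+1$. This covers every asymmetric quadratic-cost market of Li and Jiang, where two periods of memory already beat the naive rule. For $q\neq0$ and unrestricted memory, the supremum over backward-looking rules is exactly twice the threshold against a rival whose output stays at equilibrium.

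\medskip
Key Words: rationality level; heterogeneous duopoly; gradient adjustment; forecasting rule; extremal polynomial
\end{abstract}

\section{Introduction}

A duopolist has to form a view of what its competitor is about to produce. In the theory of Cournot \cite{Cournot}, each firm expects the last observed output to be repeated. Whether such behavior leads to equilibrium depends on the market. Theocharis \cite{Theocharis} showed that convergence fails when there are too many firms, and Fisher \cite{Fisher} showed that increasing marginal costs and slow adjustment can restore it.

Later work varied both the market and the behavior of the firms. Puu \cite{Puu} found chaos in a duopoly with isoelastic demand. Ahmed et al.\ \cite{Ahmed} observed that delays can improve stability in variants of Puu's model. Bischi et al.\ \cite{Bischi} studied firms that use a local monopolistic approximation (LMA) of demand. With linear costs, Tramontana \cite{Tramontana} paired a gradient-adjusting firm with a naive best responder, and Cavalli et al.\ \cite{CNT} paired it with an LMA firm. Quadratic costs were treated in \cite{LiDuo,LiSu}, and for up to five firms with identical costs in \cite{LiOli}. Andaluz et al.\ \cite{Andaluz} examined boundedly rational duopolies without fixing the functional forms.

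Cavalli and Naimzada \cite{CN} noticed that making one firm more rational need not improve stability. The work closest to ours is that of Li and Jiang \cite{LJ}. In their models, demand is unit-elastic, costs are quadratic, and a gradient firm faces a rational, an LMA, or a boundedly rational (naive) rival. These are Models GR, GL, and GB. By symbolic computation, they proved that the stability regions increase in this order and that stability can be lost only through period doubling. They conjectured that the gradient mechanism is behind the ordering and left its explanation open.

We ask which rival is the worst and which is the best when the comparison runs over all forecasting rules instead of three. Demand and costs are arbitrary smooth functions with an interior equilibrium satisfying strict second-order conditions. The market enters through one number $q$, which is minus the product of the best-response slopes. Stability requires $q>-1$. We normalize the adjustment speed so that its threshold is $2$ against a rival whose output stays at equilibrium.

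For rules that average current and past outputs, Theorem \ref{thm:avg} shows that GR has the smallest region exactly when $0\le q\le1$, and that GB has the largest exactly when $0\le q\le1/3$. The markets of \cite{LJ} fill the range $0\le q<1/3$. For $q<0$ the ordering is reversed, so the gradient mechanism alone does not account for it.

Our main result, Theorem \ref{thm:main}, also admits rules that extrapolate. Suppose that the rival remembers $N\ge1$ past outputs and puts weight $a\in[0,1]$ on the actual current output. If $q\ne0$, and $q<1/3$ or $N\ge3q+1$, then the supremum of the speed at which stability is first lost equals
\begin{equation}\label{eq:KN}
K_N(q,a)=\frac{4\cos^2\frac{\pi}{N+2}}{1+aq-\frac{2(1+q)}{N+2}\sin^2\frac{\pi}{N+2}}.
\end{equation}
The thresholds of GR and GB in \cite{LJ} are the values $K_1(q,1)$ and $K_1(q,0)$. With unrestricted memory, the supremum is $4/(1+aq)$ for every $q>-1$, $q\ne0$ (Theorem \ref{thm:inf}).

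Several of our tools come from other fields. The use of conformal maps to bound a gain margin is due to Tannenbaum \cite{Tannenbaum}. Dmitrishin and Khamitova \cite{DK} designed optimal delayed feedback by means of nonnegative trigonometric polynomials, following Fej\'er \cite{Fejer}, and our construction uses the same idea. The limit of $K_N(q,0)$ as $q\to-1$ is $4\cos^2\frac{\pi}{N+2}$, whose reciprocal is the constant in the polynomial Koebe-type problem solved by Dmitrishin et al.\ \cite{DSS}. Our extremal problem has a pole on the unit circle and two normalizations rather than one. We solve it by locating the zeros of a self-reciprocal polynomial relative to roots of unity.

Section 2 introduces the models, and Section 3 derives their stability conditions. Section 4 compares the stability regions and proves the three theorems. Section 5 works out an example, and Section 6 concludes. Each numbered statement is proved by the argument that precedes it.

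\section{Models}

Two firms produce quantities $x_1,x_2$ of one good. With $S=x_1+x_2$, the profit of firm $i$ is
$$\Pi_i=x_i\,p(S)-C_i(x_i),$$
where $p$ and $C_i$ are twice continuously differentiable. We fix a Nash equilibrium $(x_1^*,x_2^*)$ with $x_i^*>0$ and $\partial^2\Pi_i/\partial x_i^2<0$. Near it, the first-order conditions define best responses $R_1,R_2$. Let $r_1,r_2$ be their slopes at the equilibrium, and put
$$q=-r_1r_2,\qquad \kappa=-x_1^*\,\frac{\partial^2\Pi_1}{\partial x_1^2}(x_1^*,x_2^*)>0.$$
Thus $q>0$ means that one firm regards outputs as strategic complements and the other regards them as substitutes.

Firm 1 always follows the \emph{gradient} rule
\begin{equation}\label{eq:grad}
x_1(t+1)=x_1(t)+\delta\,x_1(t)\,\frac{\partial\Pi_1}{\partial x_1}(x_1(t),x_2(t)),\qquad\delta>0.
\end{equation}
We call $k=\kappa\delta$ the \emph{normalized speed}. The three rivals of \cite{LJ} are as follows.

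\begin{model}[GR]
Firm 2 has perfect foresight, so $x_2(t)=R_2(x_1(t))$.
\end{model}

\begin{model}[GB]
Firm 2 has naive expectations, so $x_2(t)=R_2(x_1(t-1))$.
\end{model}

\begin{model}[GL]
Firm 2 has naive expectations and replaces $p$ by its latest tangent line. Its output solves
$$p(S(t))+p'(S(t))\bigl(2x_2(t+1)-x_2(t)\bigr)=C_2'(x_2(t+1)).$$
For this model we assume that $p''\ge0$ at the equilibrium.
\end{model}

More generally, firm 2 may build a forecast $x_1^e(t)$ from what it knows of the current output of firm 1, from past outputs, and from its own earlier forecasts.

\begin{model}[GF]
Firm 2 produces $x_2(t)=R_2(x_1^e(t))$, where
$$x_1^e(t)=\Phi\bigl(x_1(t),\dots,x_1(t-N);\ x_1^e(t-1),\dots,x_1^e(t-L)\bigr).$$
Here $N,L\ge0$, and $\Phi$ is continuously differentiable with $\Phi(x,\dots,x)=x$ for all $x$ near $x_1^*$.
\end{model}

Let $g_0,\dots,g_N,h_1,\dots,h_L$ be the partial derivatives of $\Phi$ at the equilibrium. We require that old forecasts fade, in the sense that $D(\zeta)=1-\sum_l h_l\zeta^l$ has no zero with $|\zeta|\le1$. Then
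$$A(\zeta)=\frac{\sum_j g_j\zeta^j}{D(\zeta)}=\sum_{j\ge0}a_j\zeta^j$$
is holomorphic near the closed unit disk, and $A(1)=1$. To first order, $a_j$ is the weight of $x_1(t-j)$ in the forecast. We refer to $A$ as the \emph{rule} and to $a=a_0$ as its \emph{foresight}. A backward-looking rule has $a=0$.

A rule is \emph{averaging} if all $a_j\ge0$. Moving averages, adaptive expectations, and their mixtures with perfect foresight are of this kind. A rule has \emph{memory $N$} if $A$ is a polynomial of degree at most $N$. Every real polynomial with $A(1)=1$ is realized by a linear forecast.

\section{Analysis of Local Stability and Bifurcations}

As in \cite{LJ}, we call the equilibrium \emph{stable} if all multipliers, that is, all eigenvalues of the linearized map, lie in the open unit disk. For a fixed market, the \emph{stability region} $\Omega(A)$ is the set of $k>0$ for which this holds. The \emph{threshold} is the speed at which stability is first lost:
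$$k^*(A)=\sup\{K\ge0:(0,K)\subseteq\Omega(A)\}.$$

\subsection{Model GF}

Put $u=x_1-x_1^*$ and $e=x_1^e-x_1^*$. The linearization of \eqref{eq:grad} is $u(t+1)=(1-k)u(t)+kr_1(x_2(t)-x_2^*)$. Hence Model GF linearizes to
$$u(t+1)=(1-k)u(t)-kq\,e(t),\qquad e(t)=\sum_jg_ju(t-j)+\sum_lh_le(t-l).$$
A nonzero solution proportional to $\zeta^{-t}$ exists exactly when $\zeta$ is a zero of the polynomial $Df_k$, where
\begin{equation}\label{eq:f}
f_k(\zeta)=1-\zeta+k\zeta B(\zeta),\qquad B=1+qA.
\end{equation}
So the nonzero multipliers are the reciprocals of these zeros. Since $f_k(0)=1$, stability forces $f_k>0$ on $[-1,1]$. This gives the following lemma.

\begin{lemma}\label{lem:char}
We have $k\in\Omega(A)$ if and only if $f_k$ has no zero in the closed unit disk. In that case,
$$f_k(1)=k(1+q)>0,\qquad f_k(-1)=2-k\bigl(1+qA(-1)\bigr)>0.$$
\end{lemma}

No rule is stable if $q\le-1$, so we assume $q>-1$ from now on. Then $1$ is never a multiplier, which excludes fold bifurcations.

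\subsection{Models GR, GB, and GL}

Models GR and GB correspond to $A=1$ and $A=\zeta$. In Model GL, the deviation $v=x_2-x_2^*$ satisfies, to first order,
$$(C_2''-2p')\,v(t+1)=(p'+x_2^*p'')\,u(t)+x_2^*p''\,v(t).$$
This reads $v(t+1)=\mu v(t)+(1-\mu)r_2u(t)$ with $\mu=x_2^*p''/(C_2''-2p')$. The second-order condition gives $0\le\mu<1$. The characteristic polynomial is
\begin{equation}\label{eq:CP}
CP(z)=(z-1+k)(z-\mu)+kq(1-\mu).
\end{equation}
Thus GL has the same stability region as the averaging rule $A=(1-\mu)\zeta/(1-\mu\zeta)$. Setting $\mu=0$ gives GB.

A real monic quadratic $CP$ has both roots in the open unit disk if and only if $CP(1)>0$, $CP(-1)>0$, and $CP(0)<1$ (the Jury conditions). For \eqref{eq:CP} the first condition always holds, and the other two are
$$k\Bigl(1-q\,\frac{1-\mu}{1+\mu}\Bigr)<2,\qquad \mu(1-k)+kq(1-\mu)<1.$$
If $q\le1/3$, the former gives $kq<1$ and hence the latter. If $q>1/3$ and $\mu=0$, the latter implies the former. The only multiplier of GR that can be nonzero is $1-k(1+q)$. We record these routine facts for later use.

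\begin{proposition}\label{prop:three}
We have $\Omega_{GR}=\bigl(0,\frac2{1+q}\bigr)$. If $q\le1/3$, then
$$\Omega_{GB}=\Bigl(0,\frac2{1-q}\Bigr),\qquad \Omega_{GL}=\Bigl(0,\frac{2(1+\mu)}{1+\mu-q(1-\mu)}\Bigr).$$
If $q>1/3$, then $\Omega_{GB}=(0,1/q)$.
\end{proposition}

\subsection{Averaging rules}

Let $A$ be averaging, $-1<q\le1$, and $k<2/(1+|q|)$. We use an estimate familiar from delay difference equations \cite{Clark}. For $|\zeta|\le1$,
\begin{equation}\label{eq:gain}
|kq\zeta A(\zeta)|\le k|q|,\qquad |1-(1-k)\zeta|\ge\min(k,2-k).
\end{equation}
If $|q|<1$, then $\min(k,2-k)>k|q|$, so $f_k(\zeta)\ne0$. If $q=1$, then $k<1$. The second inequality is then strict except at $\zeta=1$, where $f_k(1)>0$. Hence $k\in\Omega(A)$ in both cases. In the other direction, $|A(-1)|\le1$, and Lemma \ref{lem:char} applies.

\begin{proposition}\label{prop:avg}
Let $A$ be averaging and $-1<q\le1$. If $k(1+|q|)<2$, then $k\in\Omega(A)$. If $k\in\Omega(A)$, then $k(1-|q|)<2$.
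\end{proposition}

An averaging rule need not lose stability by period doubling. Let $0<q<1$ and $A=\zeta^\ell$, where $\ell$ is odd and $(2\ell+1)q>1$. (Equations with a single lag are analyzed in \cite{Kuruklis}.) At $k_0=2/(1-q)$,
$$f_{k_0}(-1)=0,\qquad f_{k_0}'(-1)=\frac{1-(2\ell+1)q}{1-q}<0.$$
So $f_k$ is negative somewhere in $(-1,0)$ for all $k$ near $k_0$, and $0<k^*(A)<k_0$. At $k^*(A)$ a multiplier lies on the unit circle, and it is neither $1$ nor $-1$. Stability is therefore lost at a pair of nonreal multipliers.

\subsection{Rules built from positive trigonometric polynomials}

We now construct rules whose stability regions can be read off exactly. Let $q\ne0$, $a\in[0,1]$, and $N\ge1$. Write
$$b=1+aq>0.$$
Suppose that the cosine polynomial $T(\theta)=1+2\sum_{j=1}^Nt_j\cos j\theta$ satisfies
\begin{equation}\label{eq:T}
T(\theta)>0\ \text{ for }|\theta|<\pi,\qquad 1+t_1>0,\qquad \frac{T(0)}{1+t_1}=\frac{1+q}{b}.
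\end{equation}
With $t_0=1$, $t_{N+1}=0$, and $\lambda=b/(1+t_1)$, define
\begin{equation}\label{eq:rule}
B(\zeta)=\lambda\sum_{j=0}^N(t_j+t_{j+1})\zeta^j,\qquad A=\frac{B-1}{q}.
\end{equation}
Then $B(0)=b$, $B(1)=\lambda T(0)=1+q$, and $B(-1)=\lambda$. Hence $A$ is a rule with memory $N$ and foresight $a$.

Since $e^{-i\theta/2}(1-e^{i\theta})$ is purely imaginary,
$$\operatorname{Re}\bigl(e^{-i\theta/2}f_k(e^{i\theta})\bigr)=k\lambda\sum_{j=0}^N(t_j+t_{j+1})\cos\bigl((j+\tfrac12)\theta\bigr)=k\lambda\,T(\theta)\cos\frac\theta2.$$
This is positive for $|\theta|<\pi$. For such $\theta$, the number $f_k(e^{i\theta})$ is a product of two numbers with positive real part, so it does not lie in $(-\infty,0]$. Moreover, $f_k(-1)=2-k\lambda$.

If $k<2/\lambda$, the image of the unit circle under $f_k$ therefore avoids $(-\infty,0]$. By the argument principle, $f_k$ has no zero in the closed disk. If $k\ge2/\lambda$, Lemma \ref{lem:char} excludes stability. We have proved the following.

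\begin{proposition}\label{prop:T}
Let $q\ne0$ and let $T$ satisfy \eqref{eq:T}. The rule \eqref{eq:rule} has memory $N$, foresight $a$, and stability region $\bigl(0,\,2(1+t_1)/b\bigr)$. Its only possible multiplier on the unit circle is $-1$.
\end{proposition}

\section{Comparison of Stability Regions}

\subsection{The extreme averaging rules}

Let $A$ be averaging. By Propositions \ref{prop:three} and \ref{prop:avg}, we have $\Omega_{GR}\subseteq\Omega(A)$ if $0\le q\le1$, and $\Omega(A)\subseteq\Omega_{GB}$ if $0\le q\le1/3$. If $q<0$, the same propositions give $\Omega_{GB}\subseteq\Omega(A)\subseteq\Omega_{GR}$ and $\Omega_{GB}\ne\Omega_{GR}$.

Neither range extends to the right. If $q>1$, then $1/q<2/(1+q)$, so $\Omega_{GB}\subsetneq\Omega_{GR}$. If $q>1/3$, take $k=1/q\notin\Omega_{GB}$ and the averaging rule $A=\varepsilon+(1-\varepsilon)\zeta$. The characteristic polynomial is $z^2+(k-1+\varepsilon)z+1-\varepsilon$. Its values at $1$ and $-1$ are $1+k$ and $3-k-2\varepsilon$. Since $k<3$, the Jury conditions hold for small $\varepsilon>0$.

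Finally, let $0<q\le1/3$, and let $A$ be averaging with $|A(-1)|<1$. At $k=2/(1+q)\in(1,2)$, the two bounds in \eqref{eq:gain} coincide. The second is attained only at $\zeta=-1$, where $f_k(-1)=kq(1-A(-1))>0$. So this $k$ belongs to $\Omega(A)\setminus\Omega_{GR}$. By Lemma \ref{lem:char}, the speed $2/(1+qA(-1))$ belongs to $\Omega_{GB}\setminus\Omega(A)$. Altogether, we obtain the first theorem.

\begin{theorem}\label{thm:avg}
Let $q>-1$.
\begin{enumerate}
\item $\Omega_{GR}\subseteq\Omega(A)$ for every averaging rule $A$ if and only if $0\le q\le1$.
\item $\Omega(A)\subseteq\Omega_{GB}$ for every averaging rule $A$ if and only if $0\le q\le1/3$.
\item If $0<q\le1/3$, both inclusions are proper for every averaging rule with $|A(-1)|<1$.
\item If $q<0$, then $\Omega_{GB}\subseteq\Omega(A)\subseteq\Omega_{GR}$ for every averaging rule $A$.
\end{enumerate}
\end{theorem}

The proof supplies the explanation sought in \cite{LJ}. A fast gradient firm overshoots, and its output alternates around the equilibrium. The forecast reproduces this alternation with the factor $A(-1)$, which is $1$ under perfect foresight and $-1$ under naive expectations. The response of firm 2 then multiplies the effective speed of firm 1 by $1+qA(-1)$. An accurate forecast worsens the overshooting precisely when $q>0$. With linear decreasing demand and convex costs, both slopes lie in $[-1/2,0)$, so $q<0$ and the rational rival is the best averaging one.

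Now let $p(S)=1/S$ and $C_i(x_i)=c_ix_i^\alpha$, with $c_i>0$ and $\alpha\ge1$. Each profit is strictly concave in the firm's own output. In terms of the shares $s_i=x_i/S$, the first-order conditions are $\alpha c_ix_i^\alpha=s_1s_2$. They have a unique positive solution, with $s_1/s_2=(c_2/c_1)^{1/\alpha}$. There,
$$S^2\frac{\partial^2\Pi_i}{\partial x_i^2}=-\frac{(1-s_i)(2s_i+\alpha-1)}{s_i},\qquad S^2\frac{\partial^2\Pi_i}{\partial x_1\partial x_2}=2s_i-1.$$
With $\xi=s_1-s_2$, this yields
\begin{equation}\label{eq:power}
q=\frac{\xi^2}{\alpha^2-\xi^2},\qquad \kappa=\frac{s_2(\alpha+\xi)}{S}.
\end{equation}
As the cost ratio varies, $\xi$ runs through $(-1,1)$. The conditions $q\le1$ and $q\le1/3$ become $2\xi^2\le\alpha^2$ and $4\xi^2\le\alpha^2$.

\begin{corollary}\label{cor:power}
Let $p(S)=1/S$ and $C_i(x_i)=c_ix_i^\alpha$ with $\alpha\ge1$. Among averaging rules, GR has the smallest stability region for all $c_1,c_2>0$ if and only if $\alpha\ge\sqrt2$. GB has the largest for all $c_1,c_2>0$ if and only if $\alpha\ge2$.
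\end{corollary}

For $\alpha=2$ and $c_1\ne c_2$, we have $0<q<1/3$ and $0<\mu<1$. Hence $\Omega_{GR}\subsetneq\Omega_{GL}\subsetneq\Omega_{GB}$, while the three regions coincide for $c_1=c_2$. This recovers Propositions 2--4 of \cite{LJ}.

The corollary also corrects a remark in Section 4 of \cite{LJ}, which asserts that $\Omega_{GR}\subseteq\Omega_{GB}$ for linear costs. For $\alpha=1$ and $(c_1,c_2)=(1,9)$, we get $q=16/9$ and $\kappa=9/5$. Then GR is stable for $\delta<2/5$, whereas GB is stable only for $\delta<5/16$.

\subsection{The optimal threshold with memory $N$}

We now allow weights of either sign. Fix $N\ge1$ and $a\in[0,1]$, and put
$$b=1+aq,\qquad n=N+2,\qquad\gamma=2\pi/n.$$
Steps 1--3 bound the threshold of an arbitrary rule $A$ with memory $N$ and foresight $a$. Step 4 constructs rules that approach the bound.

\paragraph{Step 1: a bound on the argument.}
Let $0<k<k^*(A)$ and $f=f_k$. For $r\ge0$, formula \eqref{eq:f} gives
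$$f(\zeta)+r(1-\zeta)=(1+r)f_{k/(1+r)}(\zeta).$$
The right-hand side has no zero in the closed unit disk. Consequently,
\begin{equation}\label{eq:omit}
F(\zeta):=\frac{f(\zeta)}{1-\zeta}\notin(-\infty,0]\qquad\text{for }|\zeta|\le1,\ \zeta\ne1.
\end{equation}
The function $f$ has no zero in the closed disk and is positive on $[-1,1]$. So it has a holomorphic logarithm there that is real on $[-1,1]$. Put $\chi(\theta)=\operatorname{Im}\log f(e^{i\theta})$. Then $\chi(0)=\chi(\pi)=0$.

Since $1-e^{i\theta}=2\sin(\theta/2)\,e^{i(\theta-\pi)/2}$, the function $\chi(\theta)+(\pi-\theta)/2$ is a continuous argument of $F(e^{i\theta})$ on $(0,\pi]$. It tends to $\pi/2$ as $\theta\to0$, and by \eqref{eq:omit} it never equals $\pi$. Hence
\begin{equation}\label{eq:arg}
\chi(\theta)<\frac{\pi+\theta}{2}\qquad\text{for }0\le\theta\le\pi.
\end{equation}

\paragraph{Step 2: a polynomial with all its zeros on the circle.}
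Adding a reflected copy to a stable polynomial is a classical device \cite{Schussler}. We use it with a shift of two degrees:
$$Q(\zeta)=f(\zeta)+\zeta^{N+3}f(1/\zeta).$$
This is a real monic polynomial of degree $N+3$. As $\deg f\le N+1$, the second summand is divisible by $\zeta^2$. Therefore
\begin{equation}\label{eq:Qdata}
Q'(0)=kb-1,\qquad Q(1)=2k(1+q).
\end{equation}
On the unit circle,
$$Q(e^{i\theta})=2|f(e^{i\theta})|\,e^{i(N+3)\theta/2}\cos\psi(\theta),\qquad\psi(\theta)=\frac{(N+3)\theta}{2}-\chi(\theta).$$
We have $\psi(0)=0$ and $\psi(\pi)=(N+3)\pi/2$. By \eqref{eq:arg}, we also have $\psi(\theta)>(n\theta-\pi)/2$.

Let $M=\lfloor(N+3)/2\rfloor$. For $1\le m\le M$, let $\tau_m$ be the first point of $[0,\pi]$ at which $\psi=(m-\frac12)\pi$. These points exist by continuity, and the lower bound on $\psi$ gives
\begin{equation}\label{eq:tau}
0<\tau_1<\dots<\tau_M<\pi,\qquad\tau_m<m\gamma.
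\end{equation}
The numbers $e^{\pm i\tau_m}$ are $2M$ distinct zeros of $Q$. If $N$ is even, then $-1$ is a further zero. This accounts for the full degree. With $\nu=N+3-2M\in\{0,1\}$, we get
$$Q(\zeta)=(1+\zeta)^\nu\prod_{m=1}^M\bigl((1-\zeta)^2+y_m\zeta\bigr),\qquad y_m=2-2\cos\tau_m.$$

\paragraph{Step 3: comparison with roots of unity.}
Put $Y_m=2-2\cos(\min(m\gamma,\pi))$. By \eqref{eq:tau}, we have $0<y_m<Y_m$. Also $Y_m\ge Y_1=2(1-\cos\gamma)$. Replacing each $y_m$ by $Y_m$ produces
$$Q_0(\zeta)=(1+\zeta)^\nu\prod_{m=1}^M\bigl((1-\zeta)^2+Y_m\zeta\bigr)=(1+\zeta)^2(1+\zeta+\dots+\zeta^{n-1}).$$
Indeed, the factor with $m=M$ is $(1+\zeta)^2$. The zeros of the remaining factors, including $(1+\zeta)^\nu$, are the $n$-th roots of unity other than $1$, each taken once.

Thus $Q_0'(0)=3$ and $Q_0(1)=4n$. Comparing with \eqref{eq:Qdata}, we find
$$\sum_{m=1}^M(Y_m-y_m)=4-kb,\qquad\prod_{m=1}^M\frac{y_m}{Y_m}=\frac{k(1+q)}{2n}.$$
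For numbers $\rho_m\in[0,1]$, one has $\sum(1-\rho_m)\ge1-\prod\rho_m$. It follows that
$$4-kb\ \ge\ Y_1\sum_{m=1}^M\Bigl(1-\frac{y_m}{Y_m}\Bigr)\ \ge\ 2(1-\cos\gamma)\Bigl(1-\frac{k(1+q)}{2n}\Bigr).$$
Equivalently,
\begin{equation}\label{eq:upper}
k\Delta\le2(1+\cos\gamma),\qquad\text{where }\Delta=b-\frac{(1+q)(1-\cos\gamma)}{n}.
\end{equation}

From here on, assume that $q\ne0$ and
\begin{equation}\label{eq:range}
\frac{1+q}{1+aq}<\frac{2(N+2)}{5+\cos\frac{2\pi}{N+2}}.
\end{equation}
Since $2(1-\cos\gamma)<5+\cos\gamma$, this implies $\Delta>0$. Letting $k\to k^*(A)$ in \eqref{eq:upper}, we conclude that
$$k^*(A)\le\frac{2(1+\cos\gamma)}{\Delta}=K_N(q,a).$$

\paragraph{Step 4: rules that approach the bound.}
Let $v_0,\dots,v_n$ be real numbers, not all zero, with $v_0=v_n=0$. Then $T(\theta)=|\sum v_je^{ij\theta}|^2/\sum v_j^2$ is a nonnegative cosine polynomial of degree at most $N$ with constant term $1$. It satisfies
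$$T(0)=\frac{(\sum v_j)^2}{\sum v_j^2},\qquad t_1=\frac{\sum v_jv_{j+1}}{\sum v_j^2},$$
where the sums run over $0\le j<n$. Because $n\ge3$, we have $\sum e^{ij\gamma}=\sum e^{2ij\gamma}=0$. This gives the following values for two choices of $v_j$.
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|ccc|cc}
 & v_j&\sum v_j&\sum v_j^2&\sum v_jv_{j+1}&T(0)&t_1\\ \hline
T_0&\sin j\gamma&0&\frac n2&\frac n2\cos\gamma&0&\cos\gamma\\
T_1&1-\cos j\gamma&n&\frac{3n}2&n+\frac n2\cos\gamma&\frac{2n}3&\frac{2+\cos\gamma}3
\end{array}$$
Both polynomials satisfy $t_1=\cos\gamma+(1-\cos\gamma)T(0)/n$. For $0\le\sigma\le1$ and $0<\varepsilon<1$, consider
$$T=(1-\varepsilon)\bigl((1-\sigma)T_0+\sigma T_1\bigr)+\varepsilon.$$
It is strictly positive, has $t_1\ge-1/2$, and satisfies
\begin{equation}\label{eq:line}
t_1=\cos\gamma+\frac{(1-\cos\gamma)T(0)}{n}-\varepsilon\Bigl(\cos\gamma+\frac{1-\cos\gamma}{n}\Bigr).
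\end{equation}

As $\varepsilon\to0$, the ratio $T(0)/(1+t_1)$ tends to $0$ for $\sigma=0$ and to $2n/(5+\cos\gamma)$ for $\sigma=1$. By \eqref{eq:range}, the number $(1+q)/b$ lies strictly between these limits. So for every small $\varepsilon$ there is a $\sigma$ for which \eqref{eq:T} holds.

Proposition \ref{prop:T} then gives a rule with stability region $(0,K)$, where $1+t_1=Kb/2$ and $T(0)=K(1+q)/2$. Substituting into \eqref{eq:line} yields
$$K\Delta=2(1+\cos\gamma)-2\varepsilon\Bigl(\cos\gamma+\frac{1-\cos\gamma}{n}\Bigr).$$
Hence $K\to K_N(q,a)$ as $\varepsilon\to0$.

It remains to see when \eqref{eq:range} holds. Its left-hand side is at most $\max(1,1+q)$. Its right-hand side equals $4/3$ for $N=1$ and always exceeds $(N+2)/3$, so it is never below $4/3$. Either of the conditions $q<1/3$ and $N\ge3q+1$ therefore suffices. This completes the proof of our main result.

\begin{theorem}\label{thm:main}
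Let $q>-1$, $q\ne0$, $a\in[0,1]$, and $N\ge1$. Assume \eqref{eq:range}, which holds whenever $q<1/3$ or $N\ge3q+1$. Then the supremum of $k^*(A)$ over all rules with memory $N$ and foresight $a$ is
$$K_N(q,a)=\frac{4\cos^2\frac{\pi}{N+2}}{1+aq-\frac{2(1+q)}{N+2}\sin^2\frac{\pi}{N+2}}.$$
It is approached by linear forecasts whose stability regions are intervals and whose only possible multiplier on the unit circle is $-1$.
\end{theorem}

By \eqref{eq:power}, the theorem applies to every $N$ and $a$ in each quadratic-cost market of \cite{LJ} with $c_1\ne c_2$. There $q>0$, so $K_N(q,a)$ is strictly decreasing in $a$. The inequality $K_1(q,1)<K_1(q,0)$ is the comparison of GR and GB found in \cite{LJ}. The same loss from foresight thus occurs at every length of memory, even when the memory is used optimally. The excluded case $q=0$ is trivial, since every rule then has $\Omega(A)=(0,2)$.

For $N=2$, the polynomial $T_1=\frac23(1+\cos\theta)^2$ is positive on $(-\pi,\pi)$. We may then take $\varepsilon=0$ in Step 4, because the resulting $\sigma$ is positive. So the supremum is attained. For $a=0$, condition \eqref{eq:range} reads $q<3/5$, and $K_2(q,0)=8/(3-q)$. The rule is determined by $A(0)=0$, $A(1)=1$, and $1+qA(-1)=2/K_2(q,0)$. It turns out to be a simple trend extrapolation.

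\begin{corollary}\label{cor:two}
Let $-1<q<3/5$ and $q\ne0$. Among backward-looking rules with memory $2$, the largest threshold is attained by
$$x_1^e(t)=x_1(t-1)+\frac{1-3q}{8q}\bigl(x_1(t-1)-x_1(t-2)\bigr).$$
Its stability region is $\bigl(0,\frac8{3-q}\bigr)$. For $q<1/3$, this region properly contains $\Omega_{GB}$.
\end{corollary}

\subsection{The optimal threshold with unrestricted memory}

Let $A$ be any rule with foresight $a\in[0,1]$, and let $0<k<k^*(A)$. The proof of \eqref{eq:omit} did not use that $A$ is a polynomial. So the principal square root $G=\sqrt F$ is holomorphic in the unit disk, has positive real part, and satisfies $G(0)=1$. Carath\'eodory's inequality states that any such function has $|G'(0)|\le2$.

Here $G'(0)=k(1+aq)/2$, which gives $k^*(A)\le4/(1+aq)$. On the other hand, if $q\ne0$, Theorem \ref{thm:main} applies for all large $N$, and $K_N(q,a)\to4/(1+aq)$.

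\begin{theorem}\label{thm:inf}
Let $q>-1$, $q\ne0$, and $a\in[0,1]$. The supremum of $k^*(A)$ over all rules with foresight $a$ is $4/(1+aq)$. For backward-looking rules it is $4$, independently of $q$.
\end{theorem}

\section{Numerical Illustration}

Take $p(S)=1/S$ and quadratic costs with $c_1=1/6$ and $c_2=3/2$. The equilibrium is $(3/4,1/4)$, and
$$q=1/15,\qquad\kappa=5/8,\qquad\mu=1/10.$$
By Proposition \ref{prop:three}, Models GR, GL, and GB lose stability at $\delta=3$, $44/13$, and $24/7$, respectively. By Theorem \ref{thm:avg}, every averaging rule is stable for $\delta<3$, and none is stable for $\delta\ge24/7$. Table \ref{tab:ex} shows the gain from allowing weights of both signs.

\begin{table}[htbp]
\centering
\caption{Supremum of the threshold in terms of $\delta$, evaluated from Theorems \ref{thm:main} and \ref{thm:inf}}
\label{tab:ex}
\smallskip
\begin{tabular}{|l|c|c|c|c|c|}\hline
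 &$N=1$&$N=2$&$N=4$&$N=10$&unrestricted\\ \hline
$a=0$&$3.43$ (GB)&$4.36$&$5.27$&$6.04$&$6.40$\\ \hline
$a=1$&$3.00$ (GR)&$4.00$&$4.91$&$5.66$&$6.00$\\ \hline
\end{tabular}
\end{table}

The rule of Corollary \ref{cor:two} is $x_1^e(t)=\frac52x_1(t-1)-\frac32x_1(t-2)$. It is stable exactly for $\delta<48/11$. At that speed $k=30/11$, and
$$f_k(\zeta)=1+\tfrac{19}{11}\zeta+\tfrac5{11}\zeta^2-\tfrac3{11}\zeta^3=(1+\zeta)^2\bigl(1-\tfrac3{11}\zeta\bigr).$$
As predicted, $-1$ is the only multiplier on the unit circle.

\section{Concluding Remarks}

The ordering found by Li and Jiang is the case $0\le q<1/3$ of a comparison that covers all averaging forecasts and general markets. Its cause is the combination of an overshooting gradient firm with best responses of opposite slopes. Under unit-elastic demand and power costs, the quadratic exponent is the smallest one for which the naive rival is the best averaging rival at every cost ratio. Once extrapolation is allowed, the naive rival is beaten in every asymmetric quadratic-cost market, and \eqref{eq:KN} gives the exact gain from each length of memory.

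Three limitations should be noted. First, all results are local. The optimal weights grow like $1/|q|$ as $q\to0$, and we have not estimated basins of attraction. Second, Theorems \ref{thm:main} and \ref{thm:inf} concern the first loss of stability and do not exclude further stable intervals at higher speeds. Third, when \eqref{eq:range} fails, which requires $q\ge1/3$ and $N<3q+1$, the upper bounds \eqref{eq:upper} and $4/(1+aq)$ remain valid, but we have not determined the optimum for memory $N$. Formula \eqref{eq:KN} cannot hold there in general, as GB shows for $q>1/3$.

\begin{thebibliography}{99}

\bibitem{Ahmed} E.~Ahmed, H.~Agiza, and S.~Hassan. On modifications of Puu's dynamical duopoly. \emph{Chaos, Solitons \& Fractals}, 11(7):1025--1028, 2000.

\bibitem{Andaluz} J.~Andaluz, J.~Casinos, and G.~Jarne. On the dynamic stability of the Cournot duopoly solution under bounded rationality. \emph{Rect@}, 22:51--62, 2021.

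\bibitem{Bischi} G.~I. Bischi, A.~K. Naimzada, and L.~Sbragia. Oligopoly games with local monopolistic approximation. \emph{Journal of Economic Behavior \& Organization}, 62(3):371--388, 2007.

\bibitem{CN} F.~Cavalli and A.~Naimzada. Nonlinear dynamics and convergence speed of heterogeneous Cournot duopolies involving best response mechanisms with different degrees of rationality. \emph{Nonlinear Dynamics}, 81(1):967--979, 2015.

\bibitem{CNT} F.~Cavalli, A.~Naimzada, and F.~Tramontana. Nonlinear dynamics and global analysis of a heterogeneous Cournot duopoly with a local monopolistic approach versus a gradient rule with endogenous reactivity. \emph{Communications in Nonlinear Science and Numerical Simulation}, 23:245--262, 2015.

\bibitem{Clark} C.~W. Clark. A delayed-recruitment model of population dynamics, with an application to baleen whale populations. \emph{Journal of Mathematical Biology}, 3:381--391, 1976.

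\bibitem{Cournot} A.~A. Cournot. \emph{Recherches sur les Principes Math\'ematiques de la Th\'eorie des Richesses}. Hachette, Paris, 1838.

\bibitem{DK} D.~Dmitrishin and A.~Khamitova. Methods of harmonic analysis in nonlinear dynamics. \emph{Comptes Rendus Math\'ematique}, 351:367--370, 2013.

\bibitem{DSS} D.~Dmitrishin, A.~Smorodin, and A.~Stokolos. An extremal problem for polynomials. \emph{Applied and Computational Harmonic Analysis}, 56:283--305, 2022.

\bibitem{Fejer} L.~Fej\'er. \"Uber trigonometrische Polynome. \emph{Journal f\"ur die reine und angewandte Mathematik}, 146:53--82, 1916.

\bibitem{Fisher} F.~M. Fisher. The stability of the Cournot oligopoly solution: The effects of speeds of adjustment and increasing marginal costs. \emph{The Review of Economic Studies}, 28(2):125--135, 1961.

\bibitem{Kuruklis} S.~A. Kuruklis. The asymptotic stability of $x_{n+1}-ax_n+bx_{n-k}=0$. \emph{Journal of Mathematical Analysis and Applications}, 188:719--731, 1994.

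\bibitem{LiOli} X.~Li. Stability analysis of heterogeneous oligopoly games of increasing players with quadratic costs. arXiv:2112.13844, 2021.

\bibitem{LiDuo} X.~Li. Cournot duopoly games with isoelastic demands and diseconomies of scale. arXiv:2203.09972, 2022.

\bibitem{LJ} X.~Li and Y.~Jiang. Influence of rationality levels on dynamics of heterogeneous Cournot duopolists with quadratic costs. arXiv:2212.07128, 2022.

\bibitem{LiSu} X.~Li and L.~Su. A heterogeneous duopoly game under an isoelastic demand and diseconomies of scale. \emph{Fractal and Fractional}, 6(8):459, 2022.

\bibitem{Puu} T.~Puu. Chaos in duopoly pricing. \emph{Chaos, Solitons \& Fractals}, 1(6):573--581, 1991.

\bibitem{Schussler} H.~W. Sch\"ussler. A stability theorem for discrete systems. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 24(1):87--89, 1976.

\bibitem{Tannenbaum} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{International Journal of Control}, 32(1):1--16, 1980.

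\bibitem{Theocharis} R.~D. Theocharis. On the stability of the Cournot solution on the oligopoly problem. \emph{The Review of Economic Studies}, 27(2):133--134, 1960.

\bibitem{Tramontana} F.~Tramontana. Heterogeneous duopoly with isoelastic demand function. \emph{Economic Modelling}, 27(1):350--357, 2010.

\end{thebibliography}

\end{document}
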